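# The Price of Misspecified Representations in Linear Contextual Bandits with Constant Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic contextual linear bandits with $K$ actions and $N$ candidate representations of dimension at most $d$. Constant regret is known to be achievable if one realizable candidate has the *HLS* spectral property and every non-realizable candidate has mean-square error at least $\epsilon$ under every policy. The best existing bound pays $\widetilde O((d+\log N)/\epsilon)$ for the non-realizable candidates. We determine the optimal value of this price. Let $C(\ell)=\sqrt{d\ell}+\ell$. If $\epsilon$ is unknown, the price is of order $C(\log N+\log\log(d/\epsilon))/\epsilon$, and no algorithm with an action-independent guarantee does better. If $\epsilon$ is known, the price is of order $C(\log N)\sqrt{K/\epsilon}$ for small $\epsilon$ and large $N$. In both cases the upper and lower bounds match up to absolute constants. The upper bounds come from SIEVE, a reduction to the fully realizable problem that needs no knowledge of the contexts' distribution, the noise variance or the gap.

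## 1 Introduction

A contextual bandit algorithm is only as good as the features it uses to predict rewards, and in most applications these features have to be chosen from data. A good choice can change the order of the regret. If a representation is *realizable* and its optimal features span the whole space (the HLS property), the regret stays bounded as the horizon grows [1, 2].

Papini et al. [2] and Tirinzoni et al. [3] showed that this remains true when the good representation is hidden in a set of $N$ candidates. They assume that each non-realizable candidate is misspecified by at least $\epsilon$ under every policy. Their algorithms, LEADER and BanditSRL, may suffer linear regret until the time $\tau_{\mathrm{elim}}$ at which these candidates are discarded. One contribution of [3] is to reduce this time from quadratic in $1/\epsilon$ to $\widetilde O((d+\log N)/\epsilon)$. With LinUCB as the base algorithm, it is the only part of their bound that is polynomial in $1/\epsilon$. Two questions remain: **1)** must elimination take this long, and **2)** must the learner suffer linear regret while it waits?

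We answer both. Our contributions are the following.

1. We show that elimination takes only about $(\sqrt{d\log N}+\log N)/\epsilon$ rounds. A misspecified representation can thus be rejected before its parameters are estimated to accuracy $\epsilon$.
2. We show that if $\epsilon$ is unknown, constant regret forces linear regret during this wait. The optimal price also contains a $\log\log(1/\epsilon)$ term, which is needed even with two representations and two actions.
3. We show that if $\epsilon$ is known, the optimal price is $(\sqrt{d\log N}+\log N)\sqrt{K/\epsilon}$.

## 2 Preliminaries

At round $t$, the learner sees a context $x_t\in\mathcal X$ drawn i.i.d. from an unknown law $\rho$ and picks $a_t\in\mathcal A$, where $|\mathcal A|=K\ge2$. It receives $y_t\in[-1,1]$, drawn from a law that depends only on $(x_t,a_t)$ and has mean $\mu(x_t,a_t)$. Each context has a unique optimal action $a_x^\star$. The gaps $\Delta(x,a)=\mu(x,a^\star_x)-\mu(x,a)$ of all other actions are at least some unknown $\Delta>0$. The regret is $R_T=\sum_{t\le T}\Delta(x_t,a_t)$, and $R_\infty$ is its limit.

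The learner is given a set $\Phi$ of at most $N$ maps $\phi:\mathcal X\times\mathcal A\to\mathbb R^{d_\phi}$, where $N\ge2$ and $d_\phi\le d$.

**Assumption 1 (Realizability and regularity).** All features satisfy $\|\phi(x,a)\|\le1$. The set $\Phi^\star$ of those $\phi\in\Phi$ for which $\mu=\phi^\top\theta$ with $\|\theta\|\le1$ is nonempty.

**Assumption 2 (Misspecification).** For some $\epsilon\in(0,1]$, every $\phi\notin\Phi^\star$ satisfies
$$\min_{\|\theta\|\le1}\ \mathbb E_{x\sim\rho}\Big[\min_a\big(\phi(x,a)^\top\theta-\mu(x,a)\big)^2\Big]\ge\epsilon .$$

Both follow from Assumptions 1–3 of [3] after multiplying each $\phi$ by its known parameter bound.

**Definition 2.1 (HLS).** A representation is HLS if $\lambda^\star(\phi):=\lambda_{\min}\big(\mathbb E_x[\phi(x,a_x^\star)\phi(x,a_x^\star)^\top]\big)>0$.

Our benchmark is a learner that is told $\Phi^\star$. A *base algorithm* $\mathfrak A(\Psi)$ takes a nonempty set $\Psi\subseteq\Phi$ and picks a possibly randomized policy before each round. Let $\overline R(T)$ be the expected regret of $\mathfrak A(\Phi^\star)$. The *price of misspecification* is what a learner that does not know $\Phi^\star$ pays beyond $2\overline R(T)$.

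We write $\lesssim$ for inequalities up to absolute constants. For a measure $\nu$ on $\mathcal X\times\mathcal A$ and for $\ell>0$, let
$$\mathrm{mis}_\nu(\phi)=\min_{\|\theta\|\le1}\int(\phi^\top\theta-\mu)^2\,d\nu,\qquad C(\ell)=\sqrt{d\ell}+\ell .$$
By Assumption 2, $\mathrm{mis}_{\rho\times p}(\phi)\ge\epsilon$ for every $\phi\notin\Phi^\star$ and every randomized policy $p$.

**Related work.** The closest results are the upper bounds of [2, 3]. We know of no earlier lower bound in terms of $\epsilon$ for this problem. Without Assumption 2, a single realizable non-HLS candidate already rules out constant regret [4]. The same assumption appears as "separability" in model selection for nested classes, where [5] obtain a cost quadratic in $1/\epsilon$ on top of $\sqrt T$ regret. Lattimore and Munos [6] study bounded regret in structured bandits, including "ambiguous" instances where it comes at the expense of other instances. Our lower bound for unknown $\epsilon$ quantifies a trade-off of that kind. Hiding a good action in a small group of contexts is a standard lower-bound device [7, 8]. The iterated logarithm in sequential testing is due to Farrell [9]; see also [10].

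It is classical that testing can require $\sqrt d$ samples where estimation requires $d$ [11, 12]. Foster et al. [13] used this in bandit model selection, for nested features with uniform exploration and a lower bound on the covariance eigenvalues. Our test needs none of these. It is a ridge version of the leverage corrections used for heteroskedastic regression [14, 15]. We also use inverse gap weighting [16, 17], the replay of past policies [18], and a leave-one-out argument in the style of [19].

## 3 A Reduction to Realizable Representations

SIEVE works in phases of doubling length and keeps a set $\Psi_j$ of plausible representations. It combines ❶ a corrected score that detects misspecification with ❷ an optional warm-up that keeps the regret low until detection is possible.

> **Algorithm 1: SIEVE**
>
> **Input:** $\Phi$, base algorithm $\mathfrak A$, levels $(\ell_j)$, number $J\ge0$ of warm-up phases.
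>
> Set $\Psi_1=\Phi$ and $f_1=0$. For $j=1,2,\dots$, with $n=2^j$:
>
> 1. **If $j\le J$:** play $p=\mathrm{IGW}\big(f_j,\sqrt{Kn/C(\ell_j)}\big)$ for $n$ rounds and compute the scores $S(\phi)$ on these rounds. With $\hat\phi\in\arg\min S$, spend $2n$ more rounds to compute $f_{j+1}=\mathrm{Refit}(\hat\phi,p,n)$.
> 2. **If $j>J$:** run $\mathfrak A(\Psi_j)$ for $n$ rounds. Then play the uniform mixture of these $n$ policies for $n$ *replay* rounds, which are hidden from $\mathfrak A$. Compute the scores on the replay rounds.
> 3. Set $\Psi_{j+1}=\{\phi\in\Phi:S(\phi)\le\min_{\phi'}S(\phi')+2c_0C(\ell_j)\}$.

Here $c_0$ is the absolute constant of Lemma A.1. There is one copy of $\mathfrak A$ for each set encountered, and it is resumed whenever that set recurs. Replay makes the scored samples conditionally i.i.d., however adaptive $\mathfrak A$ is.

**Mechanism ❶ (line 3).** Let $X$ be the $n\times d_\phi$ feature matrix of the scored rounds, $y$ the reward vector, and $H_\lambda=X(X^\top X+\lambda I)^{-1}X^\top$. With $\Lambda=\{8\sqrt d\,2^k:0\le k<j\}$, define
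$$S(\phi)=\max_{\lambda\in\Lambda}\Big\{y^\top(I-H_\lambda)y-\lambda+\sum_{i=1}^n(H_\lambda)_{ii}\,(y-H_\lambda y)_i^2\Big\}.$$
The first two terms are the Lagrange dual of least squares over the unit ball. Fitting the noise lowers them by an unknown amount, which can be of order $d$. The last term estimates this amount, leaving a fluctuation of order $\sqrt d$.

**Mechanism ❷ (line 1).** For an estimate $f$, let $\Delta_f(x,a)=\max_{a'}f(x,a')-f(x,a)$. The policy $\mathrm{IGW}(f,\gamma)$ fixes a greedy action, gives every other action probability $1/(K+\gamma\Delta_f(x,a))$, and puts the remaining mass on the greedy one.

An ordinary fit of $\hat\phi$ has squared error of order $d/n$, which would cancel the gain from ❶. However, errors well below $\Delta$ are harmless, and noise causes larger errors only at points of high leverage. Refit oversamples those points. With $w=n^{1/4}$ and $h=d/w$, it proceeds as follows.

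1. Play $p$ for $n$ rounds and fit ridge regression on $\hat\phi$ with penalty $1$. Let $V$ be the regularized design matrix and $U=\{(x,a):\|\hat\phi(x,a)\|_{V^{-1}}^2>h\}$. Call $x$ *crowded* if $w\,p(U|x)>1$.
2. Play $n$ more rounds. At an uncrowded $x$, with probability $w\,p(U|x)$, play a *probe* drawn from $p(\cdot|x)$ conditioned on $U$. In all other cases play $p$. Fit the same ridge regression on the probes only.
3. Return the first fit outside $U$ and the second on $U$, clipped to $[-1,1]$.

**Comparison to BanditSRL.** BanditSRL compares uncorrected training errors, so its threshold must absorb an overfitting term of order $d$. It also does not control the regret before elimination. SIEVE changes these two things and leaves the exploitation of HLS representations to the base algorithm.

## 4 Theoretical Guarantees

Let $c_1=32c_0$. The role of $\tau_{\mathrm{elim}}$ is played by $2^{j_0}$, where
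$$j_0=\min\{j\ge1:2^j\epsilon\ge4c_1C(\ell_j)\}.$$

### 4.1 Constant Regret Bounds

The proofs are in App. A and C.

**Theorem 4.1 (Unknown $\epsilon$).** *Let Assumptions 1–2 hold. Suppose that, for every nonempty $\Psi\subseteq\Phi^\star$ and every $t$, the expected regret of $\mathfrak A(\Psi)$ over $t$ rounds is at most $b\log^2(2t)$. Run SIEVE with $J=0$ and $\ell_j=5\log(N(j+4))$. Then, for all $T$,*
$$\mathbb ER_T-2\overline R(T)\lesssim\frac{C(\ell_\epsilon)}{\epsilon}+\frac b{N^4},\qquad \ell_\epsilon:=\log N+\log\log\frac{3d}\epsilon .$$

**Theorem 4.2 (Known $\epsilon$).** *Let Assumptions 1–2 hold and let $\mathfrak A$ be arbitrary. Run SIEVE with $\ell_j=5\log(N2^j)$ and $J=j_0$. Then, for all $T$,*
$$\mathbb ER_T-2\overline R(T)\lesssim C\Big(\log\frac{Nd}\epsilon\Big)\sqrt{\frac K\epsilon}+\tau_0,\qquad\tau_0:=\Big(\frac d{\Delta^2}\log\frac{8d}{\Delta^2}\Big)^4 .$$

In both theorems the leading term is free of $\Delta$ and of all eigenvalues. The burn-in $\tau_0$ does not depend on $\epsilon$, $K$ or $N$.

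**Corollary 4.3.** *Let $\mathfrak A$ be the version of LEADER in App. C. Then one can take $b\lesssim d(d+\log N)/\Delta$. If $\Phi^\star$ contains an HLS representation with eigenvalue $\lambda^\star$, then $\sup_T\overline R(T)\lesssim b\log^2t_0$, where $t_0$ is polynomial in $d,\log N,1/\Delta,1/\lambda^\star$. Both theorems then give constant expected regret.*

With $\epsilon$ known, one could simply run a general-purpose algorithm such as [17] until the elimination time of [3]. That would give $\widetilde O((d+\log N)\sqrt{K/\epsilon})$. Each of the two mechanisms is needed to improve this to Theorem 4.2.

### 4.2 Lower Bounds

The following results hold even if the learner knows $\rho$. They are proved in App. B, and their instances satisfy all the assumptions of [3].

**Theorem 4.4 (Unknown $\epsilon$).** *Let $d\ge3$, $K\ge2$, $B\ge1$ and $N\ge\max\{d,(100BK)^2\}$. There are $\Phi$, $\rho$ and an "easy" instance, with $\Phi^\star=\Phi$, gap $1/4$ and a representation with $\lambda^\star=1$, such that the following holds.*

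*Suppose an algorithm has $\mathbb P(R_\infty\le B)\ge3/4$ on the easy instance. Then for every integer $m\ge16$ there are a level $\epsilon$ with $m\le\log(1/\epsilon)\lesssim m\log(Nm)$ and an instance satisfying Assumptions 1–2 on which, with probability at least $2/5$,*
$$R_\infty\gtrsim\min\Big\{1,\frac KB\Big\}\frac{C(\ell_\epsilon)}\epsilon .$$
*This instance has gap $1/4$ and a realizable representation with $\lambda^\star\gtrsim1/(B+d)$.*

Suppose an algorithm guarantees $B=\mathrm{poly}(d,\log N)$ on the easy instance regardless of $K$. This is the form of Theorem 4.1 with LEADER, and of the bound in [3] with LinUCB. For $N$ above a polynomial in $d$ we may then take $K=\lceil B\rceil$, and the lower bound matches Theorem 4.1.

**Theorem 4.5 (Known $\epsilon$).** *There is an absolute constant $c$ such that the following holds whenever $d\ge3$, $K\ge2$, $\epsilon\le1/(cdK)$ and $N\ge(d/\epsilon)^c$. There are $\Phi$ and $\rho$ such that every algorithm, on some instance satisfying Assumptions 1–2, suffers with probability at least $3/4$*
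$$R_\infty\gtrsim C(\log N)\sqrt{K/\epsilon}.$$
*This instance has $\Delta\ge1/(16\sqrt d)$ and a realizable representation with $\lambda^\star\ge\epsilon$.*

In this regime $\log(Nd/\epsilon)\lesssim\log N$. Suppose also that $\epsilon$ is below an inverse polynomial of $d$ and $\log N$, so that $\tau_0$ and $\overline R$ are of lower order. Then the minimax expected total regret, over instances with these bounds on $\Delta$ and $\lambda^\star$, is
$$\Theta\Big(\big(\sqrt{d\log N}+\log N\big)\sqrt{K/\epsilon}\Big).$$

### 4.3 Additional Results

The iterated logarithm does not require a large set $\Phi$.

**Proposition 4.6 (Two representations).** *For $N=K=2$ and $d=3$, there are $\Phi$, an easy instance, and an instance of every small enough level $\epsilon$ with the following properties. Each has gap $1/4$ and a realizable representation with $\lambda^\star\ge1/4$. Every algorithm with $\mathbb ER_\infty<\infty$ on the easy instance satisfies*
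$$\limsup_{\epsilon\to0}\frac{\epsilon\,\mathbb E_\epsilon R_\infty}{\log\log(1/\epsilon)}>0 .$$

In this example one of the two representations is realizable on every instance. A learner that knows $\epsilon$ can replace the warm-up of Theorem 4.2 by line 2 run on that representation, and then pays $O(\log^2(1/\epsilon))$. Knowing $\epsilon$ can therefore reduce the price exponentially.

| | Price of misspecification | Lower bound |
|---|---|---|
| LEADER [2] | quadratic in $1/\epsilon$ | |
| BanditSRL [3] | $\widetilde O((d+\log N)/\epsilon)$ | |
| SIEVE, $\epsilon$ unknown | $C(\ell_\epsilon)/\epsilon$ | Theorem 4.4 |
| SIEVE, $\epsilon$ known | $C(\log(Nd/\epsilon))\sqrt{K/\epsilon}$ | Theorem 4.5 |

*Table 1: Leading terms for small $\epsilon$.*

## 5 Conclusion

We determined what misspecified representations cost in the constant-regret model of [2, 3]. The dimension enters through its square root. The linear dependence on $1/\epsilon$ is the cost of not knowing $\epsilon$, and it comes with an iterated logarithm.

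Some questions remain. The burn-in $\tau_0$ is probably far from optimal. For unknown $\epsilon$ and $K\ll B$, our bounds agree in $\epsilon$ but differ by the factor $K/B$. Finally, SIEVE scores each candidate separately, and we do not know whether a regression oracle suffices for the same rates.

# Appendix

## A Analysis of SIEVE

The noise $\eta_t=y_t-\mu(x_t,a_t)$ lies in an interval of length $2$. It is therefore $1$-sub-Gaussian and has variance at most $1$.

### A.1 Controlling the score

**Lemma A.1.** *There is an absolute constant $c_0\ge1$ with the following property. Compute the scores on $n=2^j$ i.i.d. samples with $(x,a)\sim\nu$. For every $\ell\ge1$, with probability at least $1-5Nje^{-\ell}$,*
$$S(\phi)-\|\eta\|^2\le c_0C(\ell)\quad\forall\phi\in\Phi^\star,\qquad S(\phi)-\|\eta\|^2\ge\frac n8\,\mathrm{mis}_\nu(\phi)-c_0C(\ell)\quad\forall\phi\in\Phi .$$

*Proof.* Condition on the context-action pairs and write $y=\mu+\eta\in\mathbb R^n$. Fix $\phi$ and let
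$$g(\lambda)=\min_\theta\big\{\|X\theta-\mu\|^2+\lambda(\|\theta\|^2-1)\big\}.$$
For $\lambda>0$, let $\theta_\lambda$ be the minimizer and $u_\lambda=\mu-X\theta_\lambda=(I-H_\lambda)\mu$. Then $g(\lambda)=\mu^\top(I-H_\lambda)\mu-\lambda$.

*Step 1: removing the noise.* Fix $\lambda\in\Lambda$ and drop it from the notation. Let $\Gamma$ be the diagonal part of $H$. We have $0\preceq H\preceq I$, $\operatorname{tr}H\le d$ and $H_{ii}\le1/\lambda\le1/8$. The expression inside the maximum defining $S(\phi)$ equals
$$S_\lambda=\|\eta\|^2+g(\lambda)+u^\top\Gamma u+2\eta^\top\big(u+(I-H)\Gamma u\big)+\eta^\top A\eta,$$
where $A=(I-H)\Gamma(I-H)-H$. We bound the last three terms.

First, $0\le u^\top\Gamma u\le\|u\|^2/8$.

Second, by Hoeffding's inequality, with probability at least $1-2e^{-\ell}$ the linear term has absolute value at most $\frac94\|u\|\sqrt{2\ell}\le\|u\|^2/8+21\ell$.

Third, $\|A\|\le1$ and $\|A\|_F\le2\sqrt d$. The first-order diagonal terms cancel, so that $A_{ii}=(H\Gamma H)_{ii}-2H_{ii}^2$. Hence $|\mathbb E\eta^\top A\eta|\le\sum_i|A_{ii}|\le3d/\lambda\le\sqrt d$. By Lemma D.1, $|\eta^\top A\eta|\lesssim C(\ell)$ with probability at least $1-2e^{-\ell}$.

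Together, for an absolute constant $c$,
$$\big|S_\lambda-\|\eta\|^2-g(\lambda)\big|\le\|u_\lambda\|^2/4+c\,C(\ell).\tag{1}$$

*Step 2: realizable representations.* Let $\mu=X\theta^\star$ with $\|\theta^\star\|\le1$. The quadratic defining $g(\lambda)$ is at most $0$ at $\theta^\star$. Its value there exceeds its minimum by $\|\theta^\star-\theta_\lambda\|^2_{X^\top X+\lambda I}\ge\|u_\lambda\|^2$. So $g(\lambda)\le-\|u_\lambda\|^2$, and (1) gives the first claim.

*Step 3: arbitrary representations.* Let $\hat m=\min_{\|\theta\|\le1}\|X\theta-\mu\|^2$ and $\lambda_0=8\sqrt d$. We show that some $\lambda\in\Lambda$ satisfies
$$g(\lambda)-\|u_\lambda\|^2/4\ge\hat m/4-\lambda_0.\tag{2}$$
If $\|\theta_{\lambda_0}\|\le1$, then $\|u_{\lambda_0}\|^2\ge\hat m$ and $g(\lambda_0)\ge\|u_{\lambda_0}\|^2-\lambda_0$, so $\lambda_0$ works.

Otherwise $\|\theta_{\bar\lambda}\|=1$ for some $\bar\lambda>\lambda_0$, and $g(\bar\lambda)=\|u_{\bar\lambda}\|^2\ge\hat m$. Comparing with $\theta=0$ gives $\bar\lambda\le\|\mu\|^2\le n$, so $\Lambda$ has a point $\lambda\in(\bar\lambda/2,\bar\lambda]$. Since $g$ is concave and $g(0)\ge0$, we have $g(\lambda)\ge\|u_{\bar\lambda}\|^2/2$. Also $\|u_\lambda\|\le\|u_{\bar\lambda}\|$. This proves (2).

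Now apply Lemma D.2 to the vectors $(\phi,\mu)/\sqrt2$ and evaluate the resulting inequality at $(\theta,-1)$. With probability at least $1-e^{-\ell}$,
$$\hat m\ge\tfrac n2\,\mathrm{mis}_\nu(\phi)-4\big(\ell+\log(d+1)\big)\ge\tfrac n2\,\mathrm{mis}_\nu(\phi)-4C(\ell).$$
With (1) and (2), this gives the second claim. The total failure probability is at most $N(4j+1)e^{-\ell}$. ∎

### A.2 Eliminating misspecified representations

Let $\delta_j=5Nje^{-\ell_j}$. The schedule of Theorem 4.1 gives $\delta_j\le5/(N(j+4))^4$, and that of Theorem 4.2 gives $\delta_j\le4^{-j}$.

**Lemma A.2.** *Use either schedule. Condition on the history before the scored rounds of phase $j$, and let $\nu$ be their law. Then:*

1. *With probability at least $1-\delta_j$, we have $\Phi^\star\subseteq\Psi_{j+1}$, and every $\phi\in\Psi_{j+1}$ has $\mathrm{mis}_\nu(\phi)\le c_1C(\ell_j)/2^j$.*
2. *For $j\ge j_0$, $\ \mathbb P(\Psi_{j+1}\not\subseteq\Phi^\star)\le\delta_j\exp\big(-(4/3)^{j-j_0}\big)$.*

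*Moreover $2^{j_0}\lesssim C(\ell_{j_0})/\epsilon$, where $\ell_{j_0}\lesssim\ell_\epsilon$ for the first schedule and $\ell_{j_0}\lesssim\log(Nd/\epsilon)$ for the second.*

*Proof.* On the event of Lemma A.1 at level $\ell_j$, realizable scores are within $2c_0C(\ell_j)$ of the minimum. On the event at any level $\ell\ge\ell_j$, every $\phi\in\Psi_{j+1}$ has $2^j\mathrm{mis}_\nu(\phi)/8\le4c_0C(\ell)$. This gives claim 1.

Let $k_j=2^j\epsilon/(2c_1C(\ell_j))$. We have $C(k\ell)\le kC(\ell)$ for $k\ge1$, and $\ell_{j+1}\le\frac32\ell_j$. Hence $k_j\ge2(4/3)^{j-j_0}$ for $j\ge j_0$. At level $\ell=k_j\ell_j$, every survivor has $\mathrm{mis}_\nu\le\epsilon/2$ and is therefore realizable. The failure probability is at most $\delta_je^{-(k_j-1)\ell_j}$, which gives claim 2.

The bound on $2^{j_0}$ follows from the minimality of $j_0$. Since $C(\ell_j)\lesssim\sqrt d\,j\log N$, it implies $j_0\lesssim\log(3d/\epsilon)+\log N$. The bounds on $\ell_{j_0}$ follow. ∎

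### A.3 The warm-up

Let $n_0\ge3$ be the least integer such that $n^{1/4}\ge512\,d\log(n)/\Delta^2$ for all $n\ge n_0$. Then $n_0\lesssim\tau_0$. For $n\ge n_0$, the threshold $h=dn^{-1/4}$ satisfies $h\le1$ and $e^{-\Delta^2/(512h)}\le1/n$. For an estimate $f$, define its *excess error* as
$$e_f=(|f-\mu|-\Delta/16)_+ .$$

**Lemma A.3.** *Let $n\ge n_0$. Let $f$ be the ridge fit with penalty $1$ on $n$ i.i.d. samples from a probability measure $\nu$, and let $U=\{z:\|\phi(z)\|_{V^{-1}}^2>h\}$. Then*
$$\mathbb E\,\nu(U)\le\frac{2d}{hn},\qquad\mathbb E\int_{U^c}e_f^2\,d\nu\le8\,\mathrm{mis}_\nu(\phi)+\frac{16}n .$$

*Proof.* Add an independent point $z\sim\nu$ and put $q=\|\phi(z)\|^2_{V^{-1}}$. Let $H$ be the ridge hat matrix of all $n+1$ points. Its last diagonal entry is $q/(1+q)$, which by exchangeability has mean at most $d/(n+1)$. Markov's inequality gives the first bound.

Let $\bar f$ be the fit with noiseless rewards. By the Sherman–Morrison formula,
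$$\mu(z)-\bar f(z)=(1+q)\big((I-H)\mu\big)_{n+1}.$$
Moreover,
$$\mathbb E\|(I-H)\mu\|^2\le\mathbb E\min_\theta\{\|X\theta-\mu\|^2+\|\theta\|^2\}\le(n+1)\,\mathrm{mis}_\nu(\phi)+1 .$$
Exchangeability then gives $\mathbb E[(\mu(z)-\bar f(z))^2\mathbb 1\{q\le h\}]\le4(\mathrm{mis}_\nu(\phi)+1/n)$.

Given the points, $f(z)-\bar f(z)$ is centered and sub-Gaussian with variance proxy at most $q$. If $q\le h$, integrating its tail gives
$$\mathbb E\big(|f(z)-\bar f(z)|-\Delta/16\big)_+^2\le4he^{-\Delta^2/(512h)}\le4/n .$$
The second bound follows from $(s+t)^2\le2s^2+2t^2$. ∎

**Lemma A.4.** *Let $n\ge n_0$, $\nu=\rho\times p$ and $f=\mathrm{Refit}(\phi,p,n)$. The expected mass of crowded contexts and the expected fraction of probes are each at most $2/\sqrt n$. Moreover,*
$$\mathbb E\int_{x\text{ uncrowded}}e_f^2\,d\nu\lesssim\mathrm{mis}_\nu(\phi)+1/n .$$

*Proof.* Given $U$, the crowded mass and the probability of a probe are both at most $w\nu(U)$. By Lemma A.3, this has mean at most $2w^2/n=2/\sqrt n$. Clipping only reduces the error, so Lemma A.3 also bounds the integral outside $U$.

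Let $U'$ be the uncrowded part of $U$. Replace each non-probe round of the second block by a dummy point with zero feature and zero reward. This does not change the second fit. The resulting points are i.i.d. from a law $\nu'$ that equals $w\nu$ on $U'$ and puts its remaining mass on the dummy. In particular $\mathrm{mis}_{\nu'}\le w\,\mathrm{mis}_\nu$. Apply Lemma A.3 to $\nu'$, and use $e_f\le2$ on its exceptional set:
$$\mathbb E\int_{U'}e_f^2\,d\nu\le\frac1w\Big(8w\,\mathrm{mis}_\nu(\phi)+\frac{16}n+\frac{8d}{hn}\Big)\le8\,\mathrm{mis}_\nu(\phi)+\frac{24}n.\qquad∎$$

**Lemma A.5.** *With the schedule of Theorem 4.2, the expected regret of the warm-up is $\lesssim\tau_0+\sqrt{KC(\ell_J)2^J}$.*

*Proof.* We use a pointwise form of the induction in [17]. Let
$$W_f(x)=\max_a\max\big\{\Delta(x,a)-2\Delta_f(x,a),\ \Delta_f(x,a)-2\Delta(x,a),\ 0\big\}\le2 .$$
Fix a phase with $n=2^j\ge n_0$. Write $f=f_j$, $f'=f_{j+1}$ and $\gamma=\sqrt{Kn/C(\ell_j)}$. The policy $p$ satisfies $\sum_ap(a|x)\Delta_f(x,a)\le K/\gamma$, so its regret at $x$ is at most $2K/\gamma+W_f(x)$. It also satisfies, for all $a$,
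$$1/p(a|x)\le K+\gamma\Delta_f(x,a)\le\gamma\big(K/\gamma+2\Delta(x,a)+W_f(x)\big).$$

Let $E(x)=\sum_ap(a|x)e_{f'}(x,a)^2$ and $s=(K/\gamma+W_f(x))/16+4\gamma E(x)$. By the AM–GM inequality,
$$e_{f'}(x,a)\le\sqrt{E(x)/p(a|x)}\le\Delta(x,a)/8+s .$$
Since $\Delta\le\Delta(x,a)$ for $a\ne a_x^\star$, it follows that for all $a$,
$$\big|f'(x,a_x^\star)-f'(x,a)-\Delta(x,a)\big|\le\Delta(x,a)/4+2s .$$
In particular, $\max_af'(x,a)$ exceeds $f'(x,a^\star_x)$ by at most $2s$. Therefore
$$\tfrac34\Delta(x,a)-2s\le\Delta_{f'}(x,a)\le\tfrac54\Delta(x,a)+4s,$$
and so $W_{f'}(x)\le4s$.

We use this bound on uncrowded contexts and $W_{f'}\le2$ on the others. Lemma A.2 gives $\mathbb E\,\mathrm{mis}_\nu(\hat\phi)\le c_1C(\ell_j)/n+\delta_j\lesssim C(\ell_j)/n$. Put $\overline W_j=2^j\,\mathbb E\int W_{f_j}d\rho$. By Lemma A.4,
$$\overline W_{j+1}\le\overline W_j/2+O\big(\sqrt{KC(\ell_j)2^j}\big).$$
The expected regret of the phase, including the probes, is at most $3\overline W_j+6\sqrt{KC(\ell_j)2^j}+4\sqrt{2^j}$. The phases with $2^j<n_0$ cost $O(n_0)$ in total, and the first later phase has $\overline W_j\le4n_0$. Summing the geometric series completes the proof. ∎

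### A.4 Proof of the main theorems

Give each copy $\mathfrak A(\Psi)$ its own independent stream of contexts, rewards and internal randomness. This does not change the law of the run, because the active copy is chosen before the context is drawn. Let $Z_\Psi(t)$ be the sum of the expected gaps of the first $t$ policies of that copy. It depends only on the copy's stream.

A replay block has the same expected regret as the block it replays. Hence the phases $j>J$ with $\Psi_j=\Phi^\star$ contribute at most $2\,\mathbb EZ_{\Phi^\star}(T)=2\overline R(T)$ to $\mathbb ER_T$. It remains to bound the other phases.

*Proof of Theorem 4.2.* For $j\ge J$, Lemma A.2 gives $\mathbb P(\Psi_{j+1}\ne\Phi^\star)\le2\cdot4^{-j}$. These phases cost $O(1)$ in total. The warm-up is bounded by Lemma A.5, with $2^J\lesssim C(\ell_J)/\epsilon$ and $\ell_J\lesssim\log(Nd/\epsilon)$. ∎

*Proof of Theorem 4.1.* By Lemma A.2, the phases with $\Psi_j\not\subseteq\Phi^\star$ cost
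$$\lesssim2^{j_0}+\sum_{j\ge j_0}2^j\exp\big(-(4/3)^{j-j_0}\big)\lesssim2^{j_0}\lesssim C(\ell_\epsilon)/\epsilon .$$

Now suppose $\Psi_j\subsetneq\Phi^\star$, and let $k\in[2,j]$ be the phase in which this set first appeared. A new proper subset of $\Phi^\star$ appears in phase $k$ with probability at most $\delta_{k-1}$, and its stream is then still unused. If $k<j$, the test of phase $j-1$ must also fail. Replay uses fresh randomness, so this has probability at most $\delta_{j-1}$ even given all streams and the earlier history. Therefore
$$\mathbb E\big[\mathbb 1\{\Psi_j\subsetneq\Phi^\star\}Z_{\Psi_j}(2^{j+1})\big]\le\delta_{j-1}\Big(1+\sum_k\delta_k\Big)b\log^2(2^{j+2})\lesssim\frac b{N^4j^2}.$$
These phases cost $O(b/N^4)$ in total. ∎

## B Lower Bounds

### B.1 A common construction

Let $D=d-2$ and $\mathcal A=\{0,\dots,K-1\}$, and fix an integer $G\ge1$. A *cell* is a pair $(g,a)\in[G]\times[K-1]$, so there are $M=G(K-1)$ cells. Take an index set $\mathcal I$ with $N'=\lfloor(N-1)/M\rfloor$ indices assigned to each cell.

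A context is $x=(g,(v_i)_{i\in\mathcal I})$, with independent components. The group $g$ equals $0$ with probability $1/2$ and is otherwise uniform on $[G]$. Each $v_i$ is uniform on $\{\pm e_1,\dots,\pm e_D\}$. Let $I_0(x,a)=\mathbb 1\{a=0\}$, and let $I_i(x,a)$ indicate that $(g,a)$ is the cell of $i$.

Rewards have the form $y=(r(x,a)+\zeta)/2$, where $r\in[0,1]$ is deterministic and $\zeta\in\{\pm1\}$. Hard instances are indexed by $i\in\mathcal I$ and $\xi\in\{\pm1\}^D$.

**Lemma B.1.** *Suppose that on $\{g=0\}$ we have $\mu=uI_0+\frac\alpha2\langle v_i,\xi\rangle$. Suppose also that every prediction of $\phi$ there has the form $u'I_0+\langle v_{i'},\theta'\rangle$, with $i'\ne i$ or $\theta'=0$. Then $\phi$ satisfies the inequality of Assumption 2 with $\epsilon=\alpha^2/32$.*

*Proof.* By symmetry, assume $u'\ge u$. With probability at least $1/8$ we have $g=0$, $\langle v_{i'},\theta'\rangle\ge0$ and $\langle v_i,\xi\rangle=-1$. The error is then at least $\alpha/2$ for every action. ∎

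In each representation below, the coordinates are nonzero and orthogonal under $\rho$ with uniform actions. Each best linear fit keeps a subset of the terms of $\mu$ and has norm at most $1$. So the remaining regularity conditions of [3] hold as well.

Put $C_D(\ell)=\sqrt{D\ell}+\ell\ge C(\ell)/2$. Considering $D\le\ell$ and $D>\ell$ separately shows that, for $\kappa\le1/4$,
$$0\le\mathcal E\le\kappa\,C_D(\ell)\quad\Longrightarrow\quad\min\{\mathcal E,\,2\mathcal E^2/D\}\le2\kappa\ell.\tag{3}$$
By Cauchy–Schwarz, every event $F$ satisfies
$$Q(F)\le P(F)+\sqrt{\chi^2(Q\|P)\,P(F)}.\tag{4}$$

### B.2 Proof of Theorem 4.4

An algorithm with bounded regret usually never tries some cell. If that cell hides the best action, only a faint signal of size $\sqrt\epsilon$ can alert it.

**Instances.** Take $G=\lceil48B/(K-1)\rceil$. Then $48B\le M\le25BK$ and $N'\ge\sqrt N\ge200$. The set $\Phi$ consists of $\phi_0=I_0$ and the maps $\phi_i=(I_0,I_i,v_i)/\sqrt2$ for $i\in\mathcal I$.

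The easy instance has $r=I_0/2$ and uniform $\zeta$. Call its law $P$. Here $\mu=I_0/4$, every representation is realizable, and $\lambda^\star(\phi_0)=1$.

The instance $(i,\xi,\alpha)$ has $r=I_0/2+I_i$ and $\mathbb E[\zeta|x,a]=\alpha\langle v_i,\xi\rangle$, so that
$$\mu=\tfrac14I_0+\tfrac12I_i+\tfrac\alpha2\langle v_i,\xi\rangle.\tag{5}$$
If $\alpha^2D\le3/4$, it is realized by $\phi_i$. The gap is $1/4$, and the action of the cell of $i$ is optimal throughout its group. Also $\lambda^\star(\phi_i)\ge1/(4\max\{G,D\})$. By Lemma B.1, Assumption 2 holds with $\epsilon=\alpha^2/32$.

**A neglected cell and a neglected scale.** On $\{R_\infty\le B\}$, at most $4B$ cells are ever played in the easy instance. So some cell has a first play time $\tau$ with
$$P(\tau<\infty)\le\tfrac14+\tfrac{4B}M\le\tfrac13 .$$
Let $\ell=\log(N'm)$ and $\mathcal E=C_D(\ell)/8\ge1$. Define
$$\alpha_k^2=\frac{(e\mathcal E)^{-k}}{256\,GD},\qquad T_k=\lfloor\mathcal E/\alpha_k^2\rfloor\ge256\,G .$$
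The events $F_k=\{T_{k-1}<\tau\le T_k\}$ are disjoint. Fix $k\in(m,2m]$ with $P(F_k)\le1/m$, and write $\alpha=\alpha_k$.

**Change of measure.** Draw $i$ uniformly among the indices of the neglected cell, and draw $\xi$ uniformly. Let $Q$ be the resulting mixture of the instances $(i,\xi,\alpha)$ *with the term $I_i$ deleted from $r$*. Rewards are unaffected until the cell is played, so this deletion does not change the law of $\tau$.

Over $t$ rounds, the likelihood ratio of a component of $Q$ to $P$ is $\prod_{s\le t}(1+\alpha\zeta_s\langle v_{i,s},\xi\rangle)$. Under $P$, the pairs $(x_s,\zeta_s)$ are i.i.d. Taking an independent copy $(i',\xi')$, the divergence over $t$ rounds is
$$\chi^2_t=\mathbb E\Big(1+\alpha^2\,\mathbb 1\{i=i'\}\frac{\langle\xi,\xi'\rangle}D\Big)^t-1\le\frac{\cosh^D(t\alpha^2/D)}{N'}\le\frac1{N'}\exp\Big(\min\Big\{t\alpha^2,\frac{(t\alpha^2)^2}{2D}\Big\}\Big).$$
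Thus $\chi^2_{T_{k-1}}\le e^{1/e}/200$, and by (3), $\chi^2_{T_k}\le(N'm)^{1/4}/N'$. Applying (4) to $\{\tau\le T_{k-1}\}$ and to $F_k$ gives
$$Q(\tau\le T_k)\le\Big(\frac13+\frac1{20}\Big)+\Big(\frac1m+(N'm)^{-3/8}\Big)\le\frac12 .$$

So on some instance $(i,\xi,\alpha)$, the cell is unplayed up to time $T_k$ with probability at least $1/2$. By Chebyshev's inequality, its group occurs at least $T_k/(4G)$ times, except with probability $8G/T_k\le1/32$. With probability at least $2/5$, therefore,
$$R_\infty\ge\frac{T_k}{16G}\gtrsim\min\Big\{1,\frac KB\Big\}\frac{C(\log(Nm))}\epsilon .$$
Since $G,d\le N$, the definition of $\alpha_k$ gives $m\le\log(1/\epsilon)\lesssim m\log(Nm)$. Hence $\ell_\epsilon\lesssim\log(Nm)$. ∎

### B.3 Proof of Theorem 4.5

Here the hidden cell must also be hard to recognize when it is played. The learner sees the context before acting, so it could try to explore only at informative contexts. We show that it cannot do this for all indices at once.

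**Instances.** Let $\alpha=\sqrt{32\epsilon}$, $\beta=1/(2\sqrt D)$ and $G=\lfloor\beta/(\alpha\sqrt K)\rfloor$. For $c$ large, $G\ge32$, and so $\alpha\le\beta/4$. Put $\alpha_i=\alpha+(\beta-\alpha)I_i$, and let $\Phi$ consist of the maps
$$\phi_i=\big(I_0,\ \alpha_iv_i/\beta\big)/\sqrt2 .$$
The instance $(i,\xi)$ has $r=\beta I_0/2$ and $\mathbb E[\zeta|x,a]=\alpha_i\langle v_i,\xi\rangle$. It is realized by $\phi_i$ with $\theta=\sqrt2(\beta/4,\beta\xi/2)$, and Lemma B.1 gives Assumption 2.

The action of the cell of $i$ is optimal when its group occurs and $\langle v_i,\xi\rangle=1$. Otherwise action $0$ is optimal. All gaps are at least $\beta/8$. The contexts with $g=0$ alone give $\lambda^\star(\phi_i)\ge\alpha^2\ge\epsilon$.

**Parameters.** Let $\ell=\log N$ and
$$n_1=\lfloor2^{-9}C_D(\ell)/\beta^2\rfloor,\quad n_2=\lfloor n_1M/16\rfloor,\quad T=8Gn_2,\quad\bar L=N^{1/8}.$$
Then $n_2\ge2n_1$ and $T\alpha^2\le n_1\beta^2/2$, so
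$$\mathcal E:=T\alpha^2+n_1\beta^2\le2^{-8}C_D(\ell).$$
We also have $M\le1/\epsilon$ and $T\le2\sqrt d\,\ell/\epsilon$. For $c$ large, the condition $N\ge(d/\epsilon)^c$ thus gives $\ell\ge256$, $n_1\ge100$, $|\mathcal I|\ge N/2$ and
$$\bar L\,T^{3/2}\le\sqrt{|\mathcal I|}.\tag{6}$$

Let $P_i$ be the law of the history when $\xi$ is uniform, and let $P$ be its law when $\zeta$ is uniform. Write $\mathbb E_i$ and $\mathbb E$ for the corresponding expectations, and $\mathcal F_t$ for the history. Put $\hat\xi_{i,t}=\mathbb E_i[\xi|\mathcal F_t]$ and $\alpha_{i,t}=\alpha_i(x_t,a_t)$. The likelihood ratio of $P_i$ to $P$ evolves as
$$L_{i,t}=L_{i,t-1}\big(1+\zeta_t\,\alpha_{i,t}\langle v_{i,t},\hat\xi_{i,t-1}\rangle\big).$$
Let $\sigma_i$ be the first time at which one of the following holds:

- (a) $L_{i,t}\ge\bar L$;
- (b) the cell of $i$ has been played $n_1$ times;
- (c) nonzero actions have been played $n_2$ times;
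- (d) $t=T$.

The weights $\omega_{i,t}=\mathbb 1\{t\le\sigma_i\}L_{i,t-1}$ are $\mathcal F_{t-1}$-measurable and lie in $[0,\bar L]$. For any function $Y$ of $(\mathcal F_{t-1},x_t,a_t)$, we have $\mathbb E_i[\mathbb 1\{t\le\sigma_i\}Y]=\mathbb E[\omega_{i,t}Y]$. We write $i\in\mathfrak c$ if $\mathfrak c$ is the cell of $i$, and $\operatorname{avg}_i$ for the average over $\mathcal I$.

**Step 1: (b) is unlikely.** For each cell, $Z_{\mathfrak c,t}=\sum_{i\in\mathfrak c}(L_{i,t\wedge\sigma_i}-1)$ is a $P$-martingale. The factor $\zeta_t\alpha_{i,t}$ is common to all $i\in\mathfrak c$ and has absolute value at most $1$. So the increment is at most
$$\Big|\sum_{i\in\mathfrak c}\omega_{i,t}\langle v_{i,t},\hat\xi_{i,t-1}\rangle\Big|$$
in absolute value. Given $\mathcal F_{t-1}$, these summands are independent, centered and bounded by $\bar L$. Hence $\mathbb EZ_{\mathfrak c,t}^2\le TN'\bar L^2$, and
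$$\mathbb E\max_{\mathfrak c}|Z_{\mathfrak c,t}|\le\Big(\sum_{\mathfrak c}\mathbb EZ_{\mathfrak c,t}^2\Big)^{1/2}\le\bar L\sqrt{T|\mathcal I|}.$$
Now $\sum_i\omega_{i,t}I_i(x_t,a_t)\le N'+\max_{\mathfrak c}|Z_{\mathfrak c,t-1}|$. Because of (c), the left side is nonzero in at most $n_2$ rounds. By (6),
$$\operatorname{avg}_i\mathbb E_i\sum_{t\le\sigma_i}I_i(x_t,a_t)\le\frac{n_2}M+1 .$$
By Markov's inequality, (b) holds at $\sigma_i$ with average probability at most $1/16+1/100$.

**Step 2: (a) is unlikely.** A sign with mean $s$ has KL divergence at most $s^2$ from a uniform sign. The chain rule gives
$$\mathbb E_i\log L_{i,\sigma_i}\le\mathbb E_i\sum_{t\le\sigma_i}\alpha_{i,t}^2\langle v_{i,t},\hat\xi_{i,t-1}\rangle^2 .$$
Let $q_{i,t}=\|\hat\xi_{i,t}\|^2/D\le1$. We replace the squared inner product by $q_{i,t-1}$, which is its mean given $\mathcal F_{t-1}$.

Write $\alpha_{i,t}^2=\alpha^2+(\beta^2-\alpha^2)I_i(x_t,a_t)$. For the constant part, the replacement is exact. For the other part, the error in round $t$, averaged over $i$, is at most
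$$\frac1{|\mathcal I|}\,\mathbb E\max_{\mathfrak c}\Big|\sum_{i\in\mathfrak c}\omega_{i,t}\big(\langle v_{i,t},\hat\xi_{i,t-1}\rangle^2-q_{i,t-1}\big)\Big|\le\frac{\bar L}{\sqrt{|\mathcal I|}},$$
by the same second-moment bound as in Step 1. By (6), these errors sum to at most $1$.

Observing $(x_t,a_t)$ does not change the posterior of $\xi$. So on $\{t\le\sigma_i\}$, Jensen's inequality gives $q_{i,t-1}\le\mathbb E_i[q_{i,\sigma_i}|\mathcal F_{t-1},x_t,a_t]$. Since $\sum_{t\le\sigma_i}\alpha_{i,t}^2\le\mathcal E$,
$$\mathbb E_i\sum_{t\le\sigma_i}\alpha_{i,t}^2\,q_{i,t-1}\le\mathcal E\,\mathbb E_iq_{i,\sigma_i}.$$

The coordinates of $\xi$ stay independent under the posterior, and round $t$ updates a single coordinate $\xi_k$. Since $\zeta_t$ is binary, the update of its posterior mean has conditional variance $\operatorname{Cov}(\xi_k,\zeta_t)^2/\operatorname{Var}(\zeta_t)\le2\alpha_{i,t}^2$. Summing these orthogonal increments gives $\mathbb E_iq_{i,\sigma_i}\le\min\{1,2\mathcal E/D\}$. By (3),
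$$\operatorname{avg}_i\mathbb E_i\log L_{i,\sigma_i}\le2^{-7}\ell+1 .$$
The negative part of $\log L_{i,\sigma_i}$ has mean at most $\mathbb E_i[1/L_{i,\sigma_i}]=1$. So (a) holds at $\sigma_i$ with average probability at most $(2^{-7}\ell+2)/(\ell/8)\le1/8$.

**Step 3: regret.** The number of rounds up to $T$ in which a nonzero action is optimal is binomial with mean $T/(4G)=2n_2$. It is at least $3n_2/2$, except with probability $8/n_2\le1/25$. So for some $(i,\xi)$, with probability at least $3/4$, this holds and neither (a) nor (b) holds at $\sigma_i$.

Consider this event. If (c) holds, at least $n_2-n_1\ge n_2/2$ nonzero actions were played outside the cell of $i$, and all of them were suboptimal. If (c) fails, then $\sigma_i=T$ and fewer than $n_2$ nonzero actions were played, so an optimal nonzero action was missed at least $n_2/2$ times. In both cases,
$$R_T\ge\frac{\beta n_2}{16}\gtrsim\beta\cdot\frac{C(\ell)}{\beta^2}\cdot GK\gtrsim C(\ell)\sqrt{\frac K\epsilon}.\qquad∎$$

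### B.4 Proof of Proposition 4.6

Use the features of App. B.2 with $K=2$, $G=D=1$ and a single index. Let the rewards now be $\pm1$-valued. Their mean is $I_0/4$ in the easy instance. In the instance $P_\alpha$, it is given by (5) with $\xi=1$ and $\alpha\le1/2$. For $\alpha>0$, the level is $\epsilon=\alpha^2/32$.

On the easy instance the cell is almost surely played finitely often. So for some $t_1$, with positive probability it is never played after $t_1$. Let $\tau$ be its first play after $t_1$.

Let $P_0$ be $P_\alpha$ at $\alpha=0$. Histories of length $t_1$ have equivalent laws under $P_0$ and the easy instance, and the two agree outside the cell. Hence $p:=P_0(\tau=\infty)>0$.

Under $P_0$, each one-step likelihood ratio of $P_\alpha$ has conditional second moment at most $1+\alpha^2$. So $\chi^2_t\le e^{t\alpha^2}-1$. For large $m$, put $T_k=\lfloor m^k(\log m)/2\rfloor$. Choose $k\in(m,2m]$ with $P_0(T_{k-1}<\tau\le T_k)\le1/m$, and set $\alpha^2=m^{-k}$. By (4),
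$$P_\alpha(\tau\le T_k)\le1-p+\sqrt{m^{1/(2m)}-1}+m^{-1}+m^{-1/4}=1-p+o(1).$$
With probability $1-o(1)$, the group of the cell occurs at least $T_k/4$ times in $(t_1,T_k]$. Hence $\mathbb E_\epsilon R_\infty\ge(p-o(1))T_k/16$. Finally, $T_k\gtrsim\log\log(1/\epsilon)/\epsilon$. ∎

## C An Example of a Base Algorithm

For completeness, we adapt the analysis of LEADER [2] to expected regret. The algorithm $\mathfrak A(\Psi)$ keeps, for each $\phi\in\Psi$, a ridge estimate $\theta_{\phi,t}$ with penalty $1$ and design matrix $V_t(\phi)$. It plays
$$a_t\in\arg\max_a\min_{\phi\in\Psi}\big\{\phi(x_t,a)^\top\theta_{\phi,t-1}+\beta_t\|\phi(x_t,a)\|_{V_{t-1}(\phi)^{-1}}\big\},$$
where $\beta_t=1+\sqrt{2\log(Nt^3)+d\log(1+t)}$.

*Proof of Corollary 4.3.* Let $\Psi\subseteq\Phi^\star$. Call round $t$ *valid* if all confidence ellipsoids contain the true parameters. By Lemma D.3, this fails with probability at most $t^{-3}$. In a valid round, optimism gives
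$$\Delta(x_t,a_t)\le2\beta_t\|\phi(x_t,a_t)\|_{V_{t-1}(\phi)^{-1}}\qquad\forall\phi\in\Psi .$$
By Lemma D.3, the squared gaps of the valid rounds up to $t$ sum to at most $s_t=8\beta_t^2d\log(1+t)$. These rounds thus have regret at most $s_t/\Delta$ and contain at most $s_t/\Delta^2$ mistakes. This gives the bound on $b$.

Now let $\phi\in\Psi$ be HLS. Except with probability $O(t^{-2})$, all rounds in $(t/2,t]$ are valid, and Lemma D.2 holds with $\ell=2\log t$ for the optimal features of the rounds in $(t/2,t)$. Then
$$\lambda_{\min}(V_{t-1}(\phi))\ge(t/2-1)\lambda^\star/2-\log(dt^2)-s_t/\Delta^2 .$$
This exceeds $4\beta_t^2/\Delta^2$ for all $t\ge t_0$, with $t_0$ polynomial as stated, and then round $t$ has no regret. The rounds after $t_0$ therefore cost $O(1)$ in expectation. ∎

## D Auxiliary Results

**Lemma D.1 (Hanson–Wright, [20, Thm. 1.1]).** *Let $\eta$ have independent centered coordinates bounded by $2$, and let $A$ be a fixed matrix. With probability at least $1-2e^{-\ell}$,*
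$$|\eta^\top A\eta-\mathbb E\eta^\top A\eta|\lesssim\|A\|_F\sqrt\ell+\|A\|\ell .$$

**Lemma D.2.** *Let $\psi_1,\dots,\psi_n\in\mathbb R^k$ be i.i.d., with norm at most $1$ and second moment $\Sigma$. With probability at least $1-e^{-\ell}$,*
$$\sum_i\psi_i\psi_i^\top\succeq\frac n2\Sigma-(\ell+\log k)I .$$

*Proof.* By [21, Lemma 3.4], independent symmetric matrices satisfy $\mathbb E\operatorname{tr}\exp(\sum_iY_i)\le\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{Y_i})$. Take $Y_0=n\Sigma/2$ and $Y_i=-\psi_i\psi_i^\top$. Since $e^{-s}\le1-s/2$ on $[0,1]$, we have $\log\mathbb Ee^{Y_i}\preceq-\Sigma/2$ for $i\ge1$. So the right side is at most $k$, and Markov's inequality gives the claim. ∎

**Lemma D.3 ([22, Thm. 2 and Lemma 11]).** *Let $\phi\in\Phi^\star$ have parameter $\theta^\star$. Under any algorithm, with probability at least $1-\delta$, for all $t$,*
$$\|\theta_{\phi,t}-\theta^\star\|_{V_t(\phi)}\le1+\sqrt{2\log(1/\delta)+d\log(1+t)} .$$
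*Moreover, it always holds that $\sum_{s\le t}\|\phi(x_s,a_s)\|^2_{V_{s-1}(\phi)^{-1}}\le2d\log(1+t)$.*
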